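# Understanding Momentum via the Support of Updates: Lazy Optimizers Are Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Zhang, Kook and Dai explain the momentum in Adam through online learning: a learner without momentum has linear regret on a sparse gradient sequence. Since regret only gives upper bounds for optimization, this leaves open whether such optimizers are actually slow. We answer the question by asking how long an optimizer may keep moving a coordinate after its gradient becomes zero. Call an optimizer *lazy* if it must stop at once. This class contains every coordinate-wise learning rate rule, as well as the sparse and cautious variants of Adam. We prove that every lazy optimizer needs $2^{\Omega(d)}$ steps on some Lipschitz loss in dimension $d$, even with exact gradients, randomization and unlimited memory. Clipped Adam needs polynomially many steps on the same loss. The boundary is sharp: if a coordinate may move for one more step, polynomially many steps suffice to find a stationary point of every Lipschitz loss, although every such learner still has linear regret.

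## 1 Introduction

Consider a Lipschitz loss $F:\mathbb R^d\to\mathbb R$, with no assumption of convexity and no bound on its curvature. An optimizer starts at $w_0=0$ and repeats

$$
g_t=\nabla F(w_t),\qquad w_{t+1}=w_t+\Delta_t ,
$$

where the update $\Delta_t$ depends on $g_0,\dots,g_t$ and on a random seed. Following Cutkosky et al. (2023), one can view $\Delta_t$ as the decision of an online learner that then pays $\langle g_{t+1},\Delta_t\rangle$. After a random rescaling of the updates, small dynamic regret implies fast optimization.

Ahn et al. (2024) showed that the learner behind Adam is a discounted form of Follow-the-Regularized-Leader. To explain its momentum, they compared it with the learners

$$
\Delta_t[i]=-\alpha_t[i]\,g_t[i],\tag{No momentum}
$$

which include SGD, AdaGrad and RMSProp. When the gradients alternate between two coordinates, each of these learners has linear regret (their Theorem 3.3).

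As they point out, that gradient sequence is fixed in advance and does not come from a loss. An actual loss constrains the gradients, and a randomized optimizer can exploit those constraints. We therefore ask whether the absence of momentum really makes optimization slow, and which feature of momentum is responsible.

### 1.1 Our Approach and Main Results

We keep one feature of (No momentum): a coordinate whose gradient is zero does not move. We call an optimizer with this feature **lazy**, and impose no other restriction on it.

- (Section 3) **Lazy optimizers are exponentially slow.** For each of them there is a loss on which it makes no progress for $2^{\Omega(d)}$ steps. Storing and averaging past gradients does not help unless the optimizer also moves coordinates whose current gradient is zero.
- (Section 4) **One more step removes the exponential barrier.** If a coordinate may also move on the step after its gradient becomes zero, polynomially many steps suffice for every Lipschitz loss. The regret comparison thus gives the right verdict on (No momentum), but linear regret alone does not imply that verdict.

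## 2 The Support of an Update

### 2.1 Lazy Optimizers

**Definition 2.1 (Lag).** An optimizer has *lag $k$* if, for every seed and gradient sequence,

$$
\operatorname{supp}\Delta_t\subseteq \operatorname{supp}g_t\cup\dots\cup\operatorname{supp}g_{t-k}.
$$

It is *lazy* if it has lag $0$.

A lazy optimizer may use the whole history, take steps of any size and sign, and rescale them randomly as in Zhang and Cutkosky (2024). Examples are:

- all rules of the form (No momentum), including those with zero or negative rates;
- the sparse implementations of Adam used for embedding tables, which update only the entries that receive a gradient;
- cautious optimizers without weight decay (Liang et al., 2024), which keep an entry of the update only if it is a descent direction for the current gradient.

Throughout, gradients are exact and are evaluated at the iterates.

### 2.2 Basics of Nonsmooth Stationarity

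We use the criterion of Goldstein (1977) and Zhang et al. (2020). Define

$$
\mathcal S_\delta(w):=\inf\big\{\|g\| : g\in\operatorname{conv}\{\nabla F(y):\|y-w\|\le\delta\}\big\},
$$

where $\|\cdot\|$ is the Euclidean norm. A point is *$(\delta,\epsilon)$-stationary* if $\mathcal S_\delta(w)\le\epsilon$. If $F$ is $G$-Lipschitz and $F(0)-\inf F\le\Phi$, a momentum method finds such a point in $O(\Phi G^2\delta^{-1}\epsilon^{-3})$ steps (Cutkosky et al., 2023). Polynomial guarantees for a closely related criterion are known for randomly scaled Adam, both with clipping (Ahn and Cutkosky, 2024) and without it (Liu, 2026).

### 2.3 Comparison with Previous Lower Bounds

Kornowski (2026a) shows that the rate above is optimal for zero-respecting algorithms, even with exact gradients. That bound is polynomial and applies equally with and without momentum. The lower bounds of Drori and Shamir (2020) for SGD on smooth losses are also polynomial.

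Deterministic algorithms have no dimension-free rate (Jordan et al., 2023), and in fact need exponentially many queries (Kornowski, 2026b). Daniilidis and Drusvyatskiy (2020) construct Lipschitz functions with pathological subgradient trajectories. These results do not cover optimizers with random step sizes, and randomization is exactly what makes the online learning reduction work. We know of no earlier superpolynomial lower bound for Goldstein stationarity that covers randomly scaled SGD.

## 3 Lazy Optimizers Are Exponentially Slow

**Theorem 3.1 (Exponential lower bound).** There are constants $c,d_0>0$ with the following property. For every $d\ge d_0$ and every lazy optimizer on $\mathbb R^d$, there is a $1$-Lipschitz $C^\infty$ loss $F$ with $F(0)-\inf F\le4$ such that:

1. $\sum_i\partial_iF(w)\ge0$ everywhere, and $\sum_i\partial_iF(w)\ge c/d$ whenever $F(w)\ge-2$.
2. With probability at least $0.9$, the first $2^{cd}$ iterates lie in a hyperplane on which $|F|\le0.01$.

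By part 1, every point with $F(w)\ge-1$ satisfies $\mathcal S_1(w)\ge cd^{-3/2}$. Hence neither the iterates nor their averages are stationary at any smaller accuracy. In terms of $\epsilon$, lazy optimizers need $2^{\Omega(\epsilon^{-2/3})}$ steps in high dimension, whereas $O(\epsilon^{-3})$ suffice with momentum.

**Corollary 3.2 (Separation from Adam).** On every loss from Theorem 3.1, the clipped Adam of Ahn and Cutkosky (2024) returns a point with $F<-1$ after $O(d^6)$ steps, with probability at least $0.9$.

*Proof.* We use the following guarantee from Section 6 of their paper. Suppose $|\partial_iF|\le1$ for all $i$ and $F(0)-\inf F\le\Phi$. After $O(d^{5/2}\Phi\lambda^{1/2}\epsilon^{-7/2}+d^3\epsilon^{-3})$ steps, suitably tuned clipped Adam with random scaling returns an iterate average $\bar w$ with

$$
\mathbb E\inf_{y:\ \mathbb Ey=\bar w}\Big\{\|\mathbb E\nabla F(y)\|_1+\lambda\,\mathbb E\|y-\bar w\|^2\Big\}\le2\epsilon .
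$$

The infimum is over random vectors $y$. Take $\lambda=c/d$ and $\epsilon=\lambda/20$. If $F(\bar w)\ge-1$, part 1 bounds the expression in braces from below by

$$
\lambda\Pr(\|y-\bar w\|\le1)+\lambda\Pr(\|y-\bar w\|>1)=\lambda .
$$

Markov's inequality completes the proof. ∎

The theorem also applies to optimizers that skip whole blocks of weights, such as the inactive experts of a mixture of experts. Suppose the weights form $d$ blocks, and the optimizer may change any block with a nonzero gradient in any way. If the loss depends on one entry per block, the induced optimizer on those entries is lazy. So the bound survives momentum, matrix preconditioning, weight decay and noise *within* the active blocks.

### 3.1 Proof Sketch of Theorem 3.1

The full proof is in Appendices A and B. It has four ingredients.

1. **A hidden descent direction.** As in lower bounds for deterministic algorithms (Jordan et al., 2023), the loss decreases along a coordinate that the optimizer never sees. To arrange this, it suffices to build a nearly constant function whose partial derivatives have a positive sum at every iterate.
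2. **Forced moves.** Almost every observed gradient is a multiple of a basis vector $e_i$. A lazy optimizer must then move coordinate $i$ or receive the same gradient forever. We mostly offer coordinates whose locally averaged slope is negative, and leave the others alone. Coordinates therefore accumulate on positive slopes, much as diffusing particles accumulate in cold regions (Landauer, 1975).
3. **Protection against memory.** The optimizer could memorize locations with negative slope and alternate between them. We make the slopes depend on additional *key* coordinates, whose forced moves redraw the landscape. Forced moves in a separate *ratchet* block prevent a return to old points.
4. **From an oracle to a loss.** Rare gradients with two large entries correct the mean of the oracle. Random oscillations at two very small scales then turn its answers into the exact gradients of a single function.

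## 4 One Step of Lag Suffices

The restriction to lag $0$ in Theorem 3.1 cannot be relaxed.

**Theorem 4.1 (Polynomial upper bound at lag one).** For all $d,G,\Phi,\delta,\epsilon$, there is an optimizer with lag $1$ that has the following guarantee. For every differentiable $G$-Lipschitz loss with $F(0)-\inf F\le\Phi$, it runs for

$$
\operatorname{poly}\big(d,\ G/\epsilon,\ \Phi/(G\delta)\big)
$$

steps and returns one of its iterates $w$ with $\mathbb E\,\mathcal S_\delta(w)\le\epsilon$.

The proof is in Appendix C. With lag one, the optimizer can try a move and undo it. It can thus inspect a coordinate line, and resample its position among those points of the line where that coordinate has a nonzero gradient. This move is reversible, which prevents the accumulation used in Section 3. If such points are rare, it resamples from the whole line and gains entropy. A free energy argument combines the two cases.

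### 4.1 Revisiting the Regret Comparison

Feed a learner the sequence $e_1,e_2,e_3,e_1,\dots$. If its lag is at most one, then $\langle g_{t+1},\Delta_t\rangle=0$ for all $t$. Its regret against the fixed comparator $(-1,-1,-1)$ is therefore $T$ after $T$ rounds.

This test treats lag zero and lag one alike, yet their optimization complexities are exponential and polynomial, respectively. So sublinear regret is not necessary for optimization in polynomially many steps, and Theorem 3.1 could not follow from the regret bound alone.

## 5 Conclusion and Discussion

Among the classes of Definition 2.1, exactly one has superpolynomial complexity. Sparse gradients make it necessary to move coordinates that currently receive no gradient, and momentum is one way to do so. Several questions remain.

- **Constant accuracy.** Our lower bound holds at accuracy of order $d^{-3/2}$. We do not know whether it holds at a constant accuracy.
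- **Structured losses.** The hard loss depends on the optimizer and oscillates at a scale below its step sizes. The theorem does not predict how often the mechanism occurs in trained networks.
- **Other dense updates.** Adding noise to every coordinate breaks laziness and gives a polynomial rate by randomized smoothing (Lin et al., 2022). Whether dense weight decay alone suffices is open.

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. NeurIPS, 2024.
- K. Ahn, Z. Zhang, Y. Kook and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
- K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl., 1981.
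- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. SIAM J. Optim., 2020.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.
- D. Kinderlehrer and P. Pedregal. Characterizations of Young measures generated by gradients. Arch. Ration. Mech. Anal., 1991.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.
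- R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. Phys. Rev. A, 1975.
- K. Liang, L. Chen, B. Liu and Q. Liu. Cautious optimizers: improving training with one line of code. arXiv:2411.16085, 2024.
- T. Lin, Z. Zheng and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

## Appendix A. An Oracle That Traps Lazy Optimizers

### A.1 The Oracle

Let $n$ be a large multiple of $8\cdot10^4$, and set

$$
\ell=10^{-4}n,\qquad \kappa=10^{-3},\qquad p=\frac{\kappa}{256n},\qquad L=\frac{8\ell n}{\kappa}.
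$$

Split the coordinates of $\mathbb R^{15n}$ into sets $P_1,\dots,P_7,K_0,\dots,K_7$ of size $n$. The elements of $P=\bigcup_aP_a$ are *particles*, and the sets $K_0,\dots,K_7$ are *registers*. We call $K_0$ the *ratchet*. For $a\ge1$, we call $K_a$ the *key* of group $a$.

A *pattern* is a vector $\sigma\in\{\pm1\}^P$. Particle $i$ is *cold* if $\sigma_i=1$ and *hot* otherwise. Let $Q_a$ be the fraction of cold particles in $P_a$. The *worst group* minimizes $Q_a$, with ties broken by index. Let $Q^*$ be the second smallest of $Q_1,\dots,Q_7$.

For each pattern, define a law $\mathcal D_\sigma$ by first drawing a *type* and then an answer:

| Type | Probability | Answer |
|---|---|---|
| particle $i$, for each $i\in P$ | $1/(14n)$ | $e_i$ if $i$ is hot; otherwise $e_j$ with $j$ uniform in $K_0$ |
| key | $\kappa/n$ | $e_j$ with $j$ uniform in the key of the worst group |
| ratchet | $1/2-\kappa/n-p$ | $e_j$ with $j$ uniform in $K_0$ |
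| special | $p$ | defined below |

Let $o$ be the contribution of the nonspecial types to the mean. Thus $o\ge0$ and $\|o\|_1=1-p$. Put

$$
u^+=\frac1n\sum_{i\text{ cold}}e_i,\qquad u^-=o+\frac1n\sum_{i\text{ hot}}e_i .
$$

For the special type, draw $i$ with probability proportional to $u^+[i]$ and $j$ with probability proportional to $u^-[j]$. Answer

$$
p^{-1}\big(\|u^+\|_1e_i-\|u^-\|_1e_j\big),
$$

omitting the first term if $u^+=0$. Then

$$
\mathbb E_{h\sim\mathcal D_\sigma}h=m_\sigma:=\frac1n\sum_{i\in P}\sigma_ie_i,\qquad \|h\|_1\le\frac8p. \tag{A.1}
$$

If $Q^*\ge0.69$, then $\frac1n\sum_i\sigma_i\ge6(0.38)-1>1$, so $\|u^+\|_1-\|u^-\|_1\ge p$. Hence

$$
Q^*\ge0.69\quad\Longrightarrow\quad\langle h,\mathbf 1\rangle\ge1\ \text{ for all }h\in\operatorname{supp}\mathcal D_\sigma. \tag{A.2}
$$

The support of an answer contains at most one register coordinate. Given the register, that coordinate is uniform in it.

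The oracle assigns a pattern $\sigma(x)$ and an answer $h(x)$ to each queried point $x$. For $i\in P_a$, the sign $\sigma_i(x)$ depends only on $(i,x[i],x[K_a])$. Signs with distinct arguments are independent and fair, except that $\sigma(0)=\mathbf 1$. Given the signs, the answers at distinct points are independent with laws $\mathcal D_{\sigma(x)}$. Everything is drawn on first use and then stays fixed.

**Proposition A.1.** There is $c_1>0$ such that the following holds for large $n$. If a lazy optimizer receives these answers as its gradients, then with probability at least $0.99$ its first $T=\lfloor2^{c_1n}\rfloor$ iterates all satisfy $Q^*\ge0.69$.

### A.2 Proof of Proposition A.1

Delete the steps with $\Delta_t=0$, and call the resulting walk $(x_t)$. Each step changes a nonempty subset of $\operatorname{supp}h(x_t)$. Let $y_1=0,y_2,\dots$ be the distinct points in order of first visit. A point is *special* if its type is special.

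**Step 1: Organizing the randomness.** Draw an i.i.d. sequence of types in advance, and use the $j$-th type at $y_j$. For each register, draw a *stream* of i.i.d. uniform coordinates. Whenever a new answer involves that register, it uses the next term of the stream.

A *trial* for group $a$ starts at $y_j$, $j\ge2$, if the value $y_j[K_a]$ has not occurred before. At this moment, draw two fair signs for each particle of $P_a$. Use them for the first two distinct values that the particle takes under this key.

The *span* of the trial is the index set $\{j,\dots,j+140n-1\}$. A particle is *lucky* if its first sign is cold, or if its type occurs in the span and its second sign is cold. The trial *succeeds* if the span contains no key or special type and at least $0.72n$ particles are lucky.

As long as no key or special type occurs, no key can change. Indeed, the new key distinguishes the current point from $y_1,\dots,y_{j-1}$, so the walk cannot reuse their answers. This has two consequences.

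- The outcome of a trial is determined before the next trial starts. After a success, the walk reaches $y_{j+140n}$ before any further trial starts.
- After a success, $Q_a(y_{j+140n})\ge0.72$ if that point is reached. During the span, no cold particle is offered. A hot particle must move when its type is drawn.

Given the past, each trial succeeds with probability at least $1/2$. A key or special type occurs in its span with probability at most $140(\kappa+pn)<0.15$. Each particle's type is absent with probability at most $e^{-10}$, so more than $0.01n$ are absent with probability below $0.01$. Finally, with probability tending to one, at least $0.73n$ particles have a cold sign among their two.

We work on the intersection of the following events, for all indices up to $T$.

- **(E1)** Any $4\ell$ consecutive types include at least $\ell$ ratchet types.
- **(E2)** Any $L$ consecutive types include at least $7\ell$ key types.
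- **(E3)** Any $2L$ consecutive types include at most $\ell/8$ special types.
- **(E4)** Among any $10\ell$ consecutive terms of a stream, at most $\ell/4$ coincide with another of these terms.
- **(E5)** Let $i\le j$, let $K$ be a register, and let $D\subseteq K$ be the set on which $y_i$ and $y_j$ differ. If $|D|\le10\ell$, then at most $\ell/4$ of the next $\ell$ terms of its stream, counted from the arrival at $y_j$, lie in $D$.
- **(E6)** Any $\ell/8$ consecutive trials include at least eight successes.

In (E1) the mean is at least $1.9\ell$. In (E2) and (E3) the means are $8\ell$ and $\ell/16$. For (E4), each term repeats an earlier one in the window with conditional probability at most $10^{-3}$, and failure needs more than $\ell/8$ repetitions. For (E5), the set $D$ is determined before the terms are revealed, and each term lies in it with probability at most $10^{-3}$. For (E6), use the conditional success probability above.

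By Chernoff bounds, each instance fails with probability $e^{-\Omega(n)}$. There are $O(T^2)$ instances. All of them hold with probability at least $0.99$ if $c_1$ is small. The rest of the proof is deterministic.

**Step 2: Forced moves produce new register values.**

**Lemma A.2.** Fix a register $K$, and consider the period from the first arrival at $y_j$ to a time $t$. Suppose that:

1. the terms of $K$'s stream used at the points from which the walk departs in this period lie among $10\ell$ consecutive terms;
2. the walk has departed from the points that use the first $\ell$ terms drawn in this period, and at most $\ell/8$ of these points are special.

Then $x_t[K]\ne y_i[K]$ for all $i\le j$. Moreover, $x[K]$ takes at least $\ell/4$ previously unseen values during the period.

*Proof.* Among the first $\ell$ terms, call a term *isolated* if its point is not special and its coordinate occurs only once among the $10\ell$ terms. By (E4), at least $5\ell/8$ terms are isolated.

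An isolated coordinate changes exactly once in the period. Only one visited point offers it. The walk must change it on first leaving that point, and afterwards cannot return to that point.

Fix $i\le j$ and let $D$ be as in (E5). If $|D|>10\ell$, some coordinate of $D$ never changes, so $x[K]\ne y_i[K]$ throughout. Otherwise, one of the first $\ell/4+1$ isolated coordinates lies outside $D$. Once it changes, it differs from its value in $y_i$ for the rest of the period. This proves the first claim.

Each later isolated change gives a value different from every $y_i[K]$ with $i\le j$. That value also differs from all earlier values in the period, in the coordinate just changed. There are at least $\ell/4$ such changes. ∎

**Step 3: The walk visits only recent points.** Divide $y_1,y_2,\dots$ into consecutive *epochs*, each ending with the point that uses its $\ell$-th ratchet term. By (E1), an epoch has at most $4\ell$ points.

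We claim that while the newest point belongs to epoch $e$, the walk visits only points of epochs $e-1$ and $e$. Consider the first violation, at time $t$. Apply Lemma A.2 to $K_0$, starting at the first point of epoch $e-1$.

All departures before $t$ in this period are from epochs $e-2,e-1,e$, which use at most $3\ell$ ratchet terms. The walk has departed from every point of epoch $e-1$, and (E3) bounds the number of special points. The lemma shows that $x_t$ differs from every point of the earlier epochs, a contradiction. Therefore

$$
\text{while }y_j\text{ is the newest point, the walk visits only points }y_i\text{ with }i>j-8\ell. \tag{A.3}
$$

**Step 4: Cold particles are lost slowly.** A nonspecial step changes a hot particle, the ratchet, or the key of the worst group. None of the other six groups loses a cold particle, so $Q^*$ does not decrease. A special step can also change one cold particle, so it decreases $Q^*$ by at most $1/n$.

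Let $s\le t$ be times between which at most $L$ new points appear. By (A.3) and (E3), the walk visits at most $\ell/8$ distinct special points in this period. Erasing loops gives a path from $x_s$ to $x_t$ that consists of actual steps and leaves each point at most once. Hence

$$
Q^*(x_t)\ge Q^*(x_s)-\frac{\ell}{8n}\ge Q^*(x_s)-0.01. \tag{A.4}
$$

The same bound holds for $Q_a$ if the key $K_a$ does not change in the period.

**Step 5: Groups are repaired quickly.** Let $j>L$. We claim that $Q^*\ge0.7$ at some time between the first arrivals at $y_{j-L}$ and $y_j$. Suppose not.

By (E2), some key register receives at least $\ell$ new terms in this period. Apply Lemma A.2 to it, up to the first departure from the point that uses its $\ell$-th new term. By (A.3), only the preceding $8\ell$ terms can be reused, and (E3) again bounds the special points. So at least $\ell/4$ trials start in the period.

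By (E6), the first $\ell/8$ trials of the period include eight successes. Two of them belong to the same group $a$. The earlier success reaches $Q_a\ge0.72$ before the later one starts. By Step 4, $Q_a\ge0.71>Q^*$ from then on, for as long as $K_a$ is unchanged.

Thus group $a$ is not the worst group, and no answer offers a coordinate of its key. The key cannot change for the rest of the period. This contradicts the existence of the second trial and proves the claim.

Finally, $Q^*(y_1)=1$. Every time is therefore preceded, within $L$ new points, by a time with $Q^*\ge0.7$. Now (A.4) proves the proposition. ∎

## Appendix B. From the Oracle to a Loss

### B.1 Functions with Prescribed Gradient Laws

The first step below is the classical lamination construction for gradient Young measures (see Kinderlehrer and Pedregal, 1991).

**Lemma B.1.** Let $\mathcal D$ be a finitely supported law on $\mathbb R^N$ with mean zero, and let $\alpha,\gamma>0$. There is a random $C^\infty$ function $\psi:\mathbb R^N\to\mathbb R$ such that:

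1. $|\psi|\le\gamma$, the gradient is everywhere within $\gamma$ of $\operatorname{conv}\operatorname{supp}\mathcal D$, and the derivatives of each order have a deterministic uniform bound.
2. For any $M$ fixed points at pairwise $\ell_\infty$-distance at least $\alpha$, the joint law of their gradients is within total variation $M\gamma$ of $\mathcal D^{\otimes M}$.

*Proof.* **Step 1.** For any tolerance $\eta>0$, we construct $u\in C_c^\infty((0,1)^N)$ with two properties. Its gradient stays within $\eta$ of $\operatorname{conv}\operatorname{supp}\mathcal D$. At a uniform point, its gradient has law within total variation $\eta$ of $\mathcal D$.

Use induction on the number of atoms. For one atom take $u=0$. Otherwise, write $\mathcal D=\theta\delta_h+(1-\theta)\mathcal D'$, where $h\neq0$ and $\mathcal D'$ has fewer atoms. The mean of $\mathcal D'$ is $h'=-\theta h/(1-\theta)$.

Choose a smooth $1$-periodic function $b$ with derivative in $[-\theta/(1-\theta),1]$. Let its derivative equal $1$ and $-\theta/(1-\theta)$ on intervals of lengths arbitrarily close to $\theta$ and $1-\theta$. Let $\chi$ be a $[0,1]$-valued cutoff equal to one on nearly all of the cube, and put

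$$
u_0(x)=\chi(x)\,r\,b(\langle h,x\rangle/r).
$$

Its gradient is within $O(r)$ of the segment $[h',h]$. For small $r$, it equals $h$ and $h'$ on open sets of volumes arbitrarily close to $\theta$ and $1-\theta$. Fill nearly all of the second set with finitely many disjoint cubes. In each, add a rescaled copy of the function for the centered law $\mathcal D'-h'$. This completes the induction.

**Step 2.** Extend $u$ periodically. Take a uniformly shifted grid of cubes $C$ with side $\alpha/2$. Let $\chi_C$ be translates of one cutoff that is supported inside a cube and equals one on a $1-\eta$ fraction of it. With independent uniform $\vartheta_C\in[0,1]^N$, set

$$
\psi(x)=\sum_C\chi_C(x)\,r\,u(x/r+\vartheta_C).
$$

In $C$, the gradient is $\chi_C(x)\nabla u(x/r+\vartheta_C)+O(r)$. Since the convex hull contains zero, part 1 holds for small $\eta$ and $r$. The $M$ points lie in distinct cubes. Except with probability $M\eta$, each lies where its cutoff is locally one. Part 2 follows from the independence of the $\vartheta_C$. ∎

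### B.2 Proof of Theorem 3.1

Choose the largest admissible $n$ with $15n+1\le d$. The loss will ignore the remaining coordinates. Write $w=(x,z)$ with $x\in\mathbb R^{15n}$ and $z\in\mathbb R$. We present an oracle answer $h$ to the optimizer as the gradient $\frac p{20}(h,0)$. By laziness, such answers keep $z=0$.

**Step 1: Choosing a scale.** The set of possible answers is finite. For a fixed seed $\omega$, let $X_\omega$ be the set of points reachable within $T$ steps under any sequence of answers. Its size is at most a finite number $M$ that does not depend on $\omega$.

Choose $\alpha>0$ so that the following holds with probability at least $0.99$ over $\omega$: in each coordinate, any two points of $X_\omega$ either agree or differ by at least $\alpha$. Call these seeds *good*.

**Step 2: Realizing the patterns and answers.** For $i\in P_a$, apply Lemma B.1 on the coordinates $\{i\}\cup K_a$, with the uniform law on $\{\pm e_i/n\}$ and tolerance $\gamma_1$. Condition the resulting function $\psi_i$ on $\nabla\psi_i(0)=e_i/n$. This event has probability at least $1/3$, so conditioning changes the total variation error by at most a constant factor.

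For each pattern $\sigma$, apply the lemma on $\mathbb R^{15n}$ to $\mathcal D_\sigma-m_\sigma$ with tolerance $\gamma_2$. Call the result $\psi_\sigma$. All these functions are independent.

Let $\chi_\sigma:\mathbb R^P\to[0,1]$ be smooth bumps with disjoint compact supports, each equal to one near $\sigma$. Define

$$
s(x)=\big(n\,\partial_i\psi_i(x)\big)_{i\in P},\qquad
\Psi(x)=\sum_{i\in P}\psi_i(x)+\sum_\sigma\chi_\sigma(s(x))\,\psi_\sigma(x).
$$

Choose $\gamma_1$ small first, and then choose $\gamma_2$. The derivatives of $s$ are bounded, so the terms $\psi_\sigma\nabla(\chi_\sigma\circ s)$ can be made uniformly small. By (A.1), we can ensure

$$
|\Psi|\le0.01,\qquad\|\nabla\Psi\|_1\le7+(8/p+7)+1\le9/p .
$$

The Hessian of $\Psi$ is also bounded.

Suppose that $\nabla\psi_i(x)=\sigma_ie_i/n$ for all $i$ and $\nabla\psi_\sigma(x)=h-m_\sigma$. Then $\nabla\Psi(x)=h$. For a good seed, distinct projections of $X_\omega$ onto any coordinate set are $\alpha$-separated. By Lemma B.1, we may therefore also ensure that $(\nabla\Psi(x))_{x\in X_\omega}$ is within total variation $0.01$ of the oracle's answers on $X_\omega$.

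Now run the optimizer with gradients $\frac p{20}(\nabla\Psi(x),0)$. By Proposition A.1 and (A.2), with probability at least $0.97$,

$$
\langle\nabla\Psi(x),\mathbf 1\rangle\ge1\quad\text{at each of the first }T\text{ iterates}. \tag{B.1}
$$

Fix one realization of $\Psi$ for which this holds with probability at least $0.97$ over the seed.

**Step 3: Adding the hidden direction.** Let $b:\mathbb R\to[0,1]$ be smooth, equal to zero below $3/4$ and to one above $7/8$. Put

$$
F_0(x,z)=\Psi(x)+\frac{10}p\Big(z-r\,b\big(\langle\nabla\Psi(x),\mathbf 1\rangle\big)\tanh(z/r)\Big).
$$

Choose $r>0$ so small that $\|\nabla_xF_0-\nabla\Psi\|_1\le1/4$ everywhere. Since $0\le\partial_zF_0\le10/p$, we have $\|\nabla F_0\|_1\le20/p$.

The partial derivatives of $F_0$ always sum to at least $1/2$. This is immediate when $\langle\nabla\Psi,\mathbf 1\rangle\ge3/4$. Otherwise $\partial_zF_0=10/p$, which outweighs $\|\nabla\Psi\|_1\le9/p$.

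Finally, let $F=\varphi(\frac p{20}F_0)$. Here $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi\ge-3$, and $\varphi(u)=u$ for $u\ge-2$. Then $F$ is $1$-Lipschitz and $F(0)-\inf F\le4$. Its partial derivatives have a nonnegative sum, which is at least $p/40=\Omega(1/d)$ wherever $F\ge-2$. This proves part 1.

On the hyperplane $z=0$ we have $|F|\le0.01$. At its points with $\langle\nabla\Psi,\mathbf 1\rangle\ge1$, the gradient of $F$ is exactly $\frac p{20}(\nabla\Psi,0)$. On the event (B.1), the run on $F$ thus coincides with the run in Step 2 and stays in this hyperplane. This proves part 2. ∎

## Appendix C. Proof of Theorem 4.1

By rescaling, assume $G=\delta=1$. We may also assume $\epsilon\le1\le\Phi$. For a large absolute constant $C_0$, set

$$
B=C_0d^2/\epsilon^2,\qquad\lambda=B^{-2},\qquad\tau=B^{-3},\qquad R=B^4\Phi .
$$

Let $q$ be the least odd integer above $B^{21}\Phi^3$. Put $E_0=\Phi/\tau+d\log q$ and $N=\lceil BE_0\rceil$. The constants in $O(\cdot)$ below are absolute and do not depend on $C_0$.

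**Step 1: The algorithm.** Split $[-R,R]$ into $q$ equal intervals. Independently for each coordinate $i$, form $X_i$ by drawing one uniform point from each interval, except that the middle point is $0$. Let $X=\prod_iX_i$. A *line* in direction $i$ consists of the $q$ points of $X$ obtained by fixing all other coordinates.

Let $H(x)=F(x)+\lambda\|x\|_1$, and let $\mu\propto e^{-H/\tau}$ be a probability law on $X$. For a line $\Lambda$ in direction $i$, define

$$
U_\Lambda=\{x\in\Lambda:\partial_iF(x)\ne0\},\qquad
\widehat H_\Lambda(x)=\lambda|x[i]|+\frac{2R}q\sum_{y\in\Lambda:\ y[i]<x[i]}\partial_iF(y).
$$

Let $\widehat\mu_\Lambda\propto e^{-\widehat H_\Lambda/\tau}$ be a probability law on $\Lambda$. Call the line *thick* if $\widehat\mu_\Lambda(U_\Lambda)\ge1/B$, and *thin* otherwise.

Starting from $x=0$, repeat the following round $N$ times.

1. Draw $i$ uniformly. If $\partial_iF(x)=0$, end the round.
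2. Let $\Lambda$ be the line through $x$ in direction $i$. Visit each of its other points, returning to $x$ after each visit.
3. If $\Lambda$ is thick, move to a sample from $\widehat\mu_\Lambda(\cdot\mid U_\Lambda)$. Otherwise, move to a sample from $\widehat\mu_\Lambda$.

Return the starting point of a uniformly random round.

Each move changes only coordinate $i$, and either the current or the previous iterate is $x$. So the optimizer has lag one. It takes at most $2qN$ steps, which is polynomial as claimed.

**Step 2: A test field.** For the analysis we use a pseudo-gradient field, as in nonsmooth critical point theory (Chang, 1981). Let $\{b_y\}$ be the multilinear partition of unity for the cubic lattice of spacing $1/(2\sqrt d)$. The support of $b_y$ lies within distance $1/2$ of $y$.

Let $u_y$ be the unit vector along the minimum-norm element of $\overline{\operatorname{conv}}\{\nabla F(x):\|x-y\|\le1/2\}$, or zero if that element is zero. On the support of $b_y$,

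$$
\langle u_y,\nabla F(x)\rangle\ge\mathcal S_{1/2}(y)\ge\mathcal S_1(x).
$$

On $[-R,R]^d$, define

$$
v(x)=\min\{1,\,2-2\|x\|_\infty/R\}\sum_yb_y(x)u_y .
$$

This Lipschitz field vanishes on the boundary. It satisfies $|v_i|\le1$, and $|\partial_iv_i|\le5\sqrt d$ almost everywhere along each coordinate line. Since $\mathcal S_1\le1$,

$$
\mathcal S_1(x)\le\langle v(x),\nabla F(x)\rangle+\mathbf 1\{\|x\|_\infty>R/2\}. \tag{C.1}
$$

The field does not depend on the random grid.

**Step 3: Accuracy of the grid.** On a full coordinate segment in direction $i$, let $f$ be $e^{-H/\tau}$ divided by its maximum on the segment. As $H$ is $2$-Lipschitz along the segment, $\int f\ge\tau/(2e)$. Integration by parts gives

$$
\Big|\int v_i\,\partial_iF\,f\Big|\le(5\tau\sqrt d+\lambda)\int f=O(B^{-2})\int f .
$$

Condition on the grids of the other coordinates. Apply Hoeffding's inequality to the Riemann sums of $f$ and $v_i\partial_iFf$, and to the partial sums defining $\widehat H_\Lambda$. All integrands are bounded by one.

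There are at most $dq^{d-1}(q+2)$ sums in total. With probability at least $1-1/B$, all of their errors are $O(R\sqrt{d\log q/q})$, which is at most $\tau/B^2$ by the choice of $q$. Fix such a grid. For every line and every $x\in\Lambda$,

$$
\Big|\log\frac{\widehat\mu_\Lambda(x)}{\mu(x\mid\Lambda)}\Big|\le\frac2{B^2},\qquad
\big|\mathbb E_{\widehat\mu_\Lambda}[v_i\partial_iF]\big|=O(B^{-2}). \tag{C.2}
$$

The integrand vanishes outside $U_\Lambda$. So on thick lines,

$$
\big|\mathbb E_{\widehat\mu_\Lambda(\cdot\mid U_\Lambda)}[v_i\partial_iF]\big|=O(1/B). \tag{C.3}
$$

**Step 4: Decrease of free energy.** We now track relative entropy, as in stationarity analyses of Langevin sampling (Balasubramanian et al., 2022). For a nonnegative measure $\nu$ on $X$, write

$$
\mathcal F(\nu)=\sum_x\nu(x)\log\frac{\nu(x)}{\mu(x)}.
$$

Let $\Pi_i$ be the transition kernel of a round that draws $i$. For a probability law $\rho$, define the following sums over lines in direction $i$:

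$$
a_i=\sum_{\Lambda\text{ thin}}\rho(U_\Lambda),\qquad
J_i=\sum_{\Lambda\text{ thick}}\rho(U_\Lambda)\,
\mathrm{KL}\big(\rho(\cdot\mid U_\Lambda)\,\big\|\,\widehat\mu_\Lambda(\cdot\mid U_\Lambda)\big).
$$

Write $\rho=\rho'+\rho''$, where $\rho''$ is the restriction to the sets $U_\Lambda$ of thin lines. The supports are disjoint, so $\mathcal F(\rho)=\mathcal F(\rho')+\mathcal F(\rho'')$.

First replace $\mu$ by $\mu(\Lambda)\widehat\mu_\Lambda$ on each line. By (C.2), this changes $\mathcal F$ by at most $2/B^2$ per unit of mass. With this reference measure, the chain rule shows that $\Pi_i$ lowers $\mathcal F(\rho')$ by exactly $J_i$.

On a thin line, mass $m$ supported on $U_\Lambda$ contributes at least $m\log(m/\mu(\Lambda))+m\log B$, by the log-sum inequality. After resampling it contributes $m\log(m/\mu(\Lambda))$. Returning to the reference measure $\mu$, we obtain

$$
\mathcal F(\rho'\Pi_i)+\mathcal F(\rho''\Pi_i)\le\mathcal F(\rho)-J_i-a_i\log B+4/B^2 .
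$$

By convexity, merging the two measures adds at most the binary entropy of $a_i$, which is at most $a_i\log(e/a_i)$. Also, $a\log(aB/e)\ge a-e/B$ for all $a\ge0$. Therefore

$$
\mathcal F(\rho\Pi_i)\le\mathcal F(\rho)-J_i-a_i+4/B. \tag{C.4}
$$

**Step 5: Stationarity.** Let $\rho_t$ be the law at the start of round $t$. We have $\mathcal F(\rho_0)=-\log\mu(0)\le E_0$ and $\mathcal F(\rho_t)\ge0$. Average (C.4) over $i$, use convexity, and sum over rounds. This gives

$$
\frac1{Nd}\sum_{t<N}\sum_i\big(J_i(\rho_t)+a_i(\rho_t)\big)\le\frac5B,\qquad\mathcal F(\rho_t)\le6E_0 .
$$

By (C.3), Pinsker's inequality and Jensen's inequality,

$$
\mathbb E_\rho[v_i\partial_iF]\le a_i+\sqrt{2J_i}+O(1/B).
$$

The returned point $w$ thus satisfies $\mathbb E\langle v(w),\nabla F(w)\rangle=O(d/\sqrt B)$.

It remains to bound the last term of (C.1). The normalizing constant of $\mu$ is at least $e^{-H(0)/\tau}$, and the entropy of $\rho_t$ is at most $d\log q$. Hence

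$$
\lambda\,\mathbb E_{\rho_t}\|x\|_1-\Phi\le\mathbb E_{\rho_t}H-H(0)\le\tau\big(\mathcal F(\rho_t)+d\log q\big)=O(\Phi).
$$

Markov's inequality gives $\Pr(\|w\|_\infty>R/2)=O(B^{-2})$. Including the probability $1/B$ of an inaccurate grid, (C.1) yields

$$
\mathbb E\,\mathcal S_1(w)=O(d/\sqrt B),
$$

which is at most $\epsilon$ for large enough $C_0$. ∎
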